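\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BAP}{\mathrm{BAP}_{sr}}
\newcommand{\BSP}{\mathrm{BSP}_{sr}}
\newcommand{\NBAP}{\mathrm{NBAP}_{sr}}
\newcommand{\Pc}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\go}{\mathit{go}}
\newcommand{\done}{\mathit{done}}

\title{On the Complexity of Mixed Buffer Allocation\\ with a Fixed Number of Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brodsky, Pedersen and Wagner showed that it is intractable to determine how many buffers a message passing program with a static communication pattern needs. Their reductions use an unbounded number of processes. When the number $n$ of processes is fixed, all of their problems become polynomial for receive side, send side and per channel buffers.

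We show that this fails for their mixed scheme, in which a message is buffered lazily at either end. There, checking that an assignment prevents deadlock, minimizing the buffers that prevent deadlock, and minimizing the buffers that prevent blocking are polynomial for two processes and $\coNP$-complete for three, even with FIFO channels. Unless $\Pc=\NP$, the deadlock optimum for three processes and $m$ messages cannot be approximated within $m^{1-\epsilon}$, although a factor of $m$ is easy. Blocking can be prevented with at most $\frac n2(\OPT+1)$ buffers by giving all processes equal pools. For every fixed $n\ge8$, no polynomial time algorithm improves the factor $\frac n2$ to $\frac{n-5}2$ unless $\Pc=\NP$.
\end{abstract}

\section{Introduction}

A program that sends messages asynchronously relies on the system to store them until they are received. If the system has too few buffers, sends block and the program may deadlock. For programs with a static communication pattern, Brodsky, Pedersen and Wagner~\cite{BPW} posed three problems. The Buffer Sufficiency Problem (BSP) asks whether a given assignment of buffers excludes deadlock. The Buffer Allocation Problem (BAP) asks for the smallest such assignment. The Nonblocking Buffer Allocation Problem (NBAP) asks for the smallest assignment under which every send finds a buffer. They studied four schemes, with buffers at the receiver, at the sender, on each channel, or at both ends. In the last, called mixed, a lazy mechanism tries the sender's pool first and the receiver's pool second.

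Every hardness proof in~\cite{BPW} creates new processes for each variable of a formula. Yet, as those authors remark when analysing their algorithm, applications usually have a fixed number of processes; it is the trace that grows. We determine how much of the hardness remains in that setting, where the number of buffers is still part of the input.

For three of the four schemes none remains, because the positions of the processes essentially determine the state of the buffers. The same holds for the mixed scheme with two processes. Our first lower bound is that with three processes all three mixed problems are $\coNP$-complete, even if every channel is FIFO. The hardness does not come from preferring the sender. It holds for a class of greedy mechanisms that also includes preferring the receiver, and preferring the pool with more free buffers with a fixed rule for ties.

We then determine how well the two optima can be approximated under the lazy mechanism, assuming $\Pc\ne\NP$. For BAP with three processes and $m$ messages, a factor of $m$ is achievable and $m^{1-\epsilon}$ is not. For NBAP with $n$ processes, equal pools give an assignment of size at most $\frac n2(\OPT+1)$. For each fixed $n\ge8$, no polynomial time algorithm guarantees $\frac{n-5}{2}(\OPT+1)$. Thus the best factor is $\frac n2-O(1)$, and an allocation that treats all processes alike comes within an additive constant of it.

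All three lower bounds rest on one observation. A message in transit records one bit, namely the end at which it is buffered. The program cannot read this bit, but the mechanism can copy it to a later message or compare it with another. Two channels therefore form a memory in which a program with no data and no branches can guess an assignment and evaluate a formula.

\section{Related Work}

The closest work is~\cite{BPW}. For the mixed scheme with an unbounded number of processes, it shows that BSP is $\coNP$-complete and that BAP and NBAP are $\NP$-hard. It gives no approximation lower bound. We use its colouring game, its rings, and its observation that one message can steal the buffer needed by another. Pedersen, Brodsky and Sampson~\cite{PBS} later bounded buffer requirements by dividing a program into epochs and inserting barriers. Our bounds concern the unmodified program. We know of no earlier hardness result for these problems with a fixed number of processes.

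Hardness for three threads is known for consistency testing, where the question is whether a partial history admits any execution. Gibbons and Korach~\cite{GK} proved it for shared memory, and Shi, M{\o}ldrup, Mathur and Pavlogiannis~\cite{SMMP} for channels that threads may share. In our setting each channel has one sender and one receiver, and an execution with unlimited buffers always exists. The search in Section~\ref{sec:easy} is an instance of the frontier graph method used in those papers.

Using a FIFO channel as a rotating tape goes back at least to Brand and Zafiropulo~\cite{BZ}, whose messages carry the tape symbols as data. That greedy choices can simulate comparator gates is known from the study of greedy matching by Mayr and Subramanian~\cite{MS}; see also Cook, Filmus and L\^e~\cite{CFL}. Lemma~\ref{lem:eval} combines these two ideas with a race that produces a bit and its complement.

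\section{Definitions}

We use the model of~\cite{BPW}, omitting its start and end vertices, which have no effect on buffers.

\subsection{Communication Graphs and Their Colourings}

A \textbf{communication graph} $G$ is a directed acyclic graph made of $n$ chains, the processes, and $m$ further arcs, the messages. A message leads from a send vertex to a receive vertex of another process, and each vertex belongs to exactly one message. We write $!u$ and $?u$ for the two ends of message $u$. A \textbf{channel} is an ordered pair of processes. The graph is \textbf{FIFO} if the messages of each channel are received in the order in which they are sent.

Buffers are represented by tokens, which are kept in pools. A \textbf{token assignment} $B$ gives the number of tokens in each pool, and its size $|B|$ is their total. Initially all vertices are red and all tokens are free. A vertex is \textbf{ready} if it is the first in its process or its predecessor in the process is green. A message is \textbf{waiting} if its send is yellow and its receive is red. A \textbf{colouring sequence} applies the following rules in any order.
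\begin{enumerate}
\item A ready red send may turn yellow.
\item The receive of a waiting message may turn yellow, without a token, if it is ready.
\item The receive of a waiting message may turn yellow if the message is given a token.
\item A yellow send may turn green if its receive is yellow.
\item A ready yellow receive may turn green if its send is green. The message is then \textbf{complete}, and its token, if any, becomes free.
\end{enumerate}
A \textbf{configuration} consists of the colours and the placement of the tokens. It is \textbf{deadlocked} if some vertex is not green and no rule applies. It is \textbf{blocked} if some waiting message cannot be given a token. The graph is \textbf{safe} under $B$ if no deadlocked configuration is reachable, and \textbf{block free} under $B$ if no blocked configuration is reachable.

BSP asks whether $G$ is safe under a given $B$. Given $G$ and $K$, BAP asks whether $G$ is safe under some assignment of size at most $K$, and NBAP asks the same with ``block free'' in place of ``safe''. We write $\OPT$ for the least such $K$ in the problem under discussion.

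\subsection{Schemes and Mechanisms}

In the receive side, send side and per channel schemes, a message may use only the pool of its receiver, its sender or its channel, respectively. In the \textbf{mixed scheme} each process $P$ has a pool of $b_P$ tokens, and a message may hold a token of either end. A \textbf{transfer} replaces the sender's token on a message by a free token of that message's receiver.

A mechanism specifies, from the current placement of the tokens, how a waiting message may be given one. The \textbf{lazy mechanism} of~\cite{BPW} serves a message from $P$ to $Q$ by the first of these options that is possible:
\begin{enumerate}
\item[(L1)] use a free token of $P$;
\item[(L2)] use a free token of $Q$;
\item[(L3)] make a transfer on a message sent by $P$, and use the token that it frees.
\end{enumerate}
Our lower bounds hold however the message in (L3) is chosen. We write $\BSP$, $\BAP$ and $\NBAP$ for the three problems under the lazy mechanism.

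More generally, we call a mechanism \textbf{greedy} if it satisfies these conditions:
\begin{enumerate}
\item[(G1)] If either end has a free token, one such token is used and no other token moves.
\item[(G2)] If each end has exactly one free token, the choice depends only on the channel.
\item[(G3)] If neither end has a free token, one can be obtained only through transfers.
\end{enumerate}
The lazy mechanism is greedy.

\section{Useful Lemmas}

Lemmas~\ref{lem:progress} and~\ref{lem:epoch} allow us to analyse a graph in pieces. Lemma~\ref{lem:script} shows how one process can dictate the order in which the others act. Lemma~\ref{lem:eval} uses this control to evaluate a formula.

We use two immediate consequences of the colouring rules without comment. All ancestors of a green vertex are green, and so are all proper ancestors of a yellow send.

\begin{lemma}\label{lem:progress}
If an incomplete message has both ends ready, then some rule applies to it. A graph that is block free under $B$ is safe under $B$.
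\end{lemma}
\begin{proof}
For the first claim, one of rules 1, 2, 4 and 5 applies. For the second, take a deadlocked configuration and a non-green vertex whose proper ancestors are all green. It is not a receive, since rule 5 would apply. Since rules 1 and 4 do not apply, it is the send of a waiting message. Since rule 3 does not apply, the configuration is blocked.
\end{proof}

Fix a process $Z$, the \textbf{controller}, and call the other processes \textbf{workers}. An \textbf{epoch} is a communication graph in which every vertex lies on a path from the first vertex of $Z$ to the last vertex of $Z$. Epochs are concatenated process by process, which preserves the FIFO property.

\begin{lemma}\label{lem:epoch}
A concatenation of epochs is safe (block free) under $B$ if and only if each epoch is safe (block free) under $B$.
\end{lemma}
\begin{proof}
Until the last vertex of $Z$ in an epoch is green, all sends of later epochs are red, and hence so are their receives. Once it is green, the whole epoch is green and all tokens are free. So the epochs are coloured one at a time, each from its initial configuration. The first epoch that is unsafe, or not block free, can be reached because the earlier ones are safe, by Lemma~\ref{lem:progress} in the second case.
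\end{proof}

A \textbf{step} of worker $P$ adds the following vertices to $Z$ and $P$:
\[
Z:\ \ !\go\ \ ?\done \qquad\qquad P:\ \ ?\go\ \ \textit{body}\ \ !\done .
\]
The messages $\go$ and $\done$ are \textbf{control messages}. The body is either empty or one end of a \textbf{data message}, which joins two workers. A \textbf{script} is a sequence of steps in which each data message is sent before it is received. We specify a script by listing the bodies of its steps.

We allow one further pattern in a script, called a \textbf{race}. It consists of a step of a worker $Y$, a step of another worker $X$, and an empty step of $Y$. Between the two steps of $Y$ we insert into $Y$ the receive of a data message sent before the race. This is a \textbf{late receive}. A script that receives all its data messages is an epoch.

\begin{lemma}\label{lem:script}
The following hold for colouring sequences on a script.
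\begin{enumerate}
\item[(a)] Rule 2 never applies to a data message. While a data message is waiting, the messages that hold tokens are exactly the data messages sent, and not received, earlier in the script. The one exception is the step of $X$ in a race, where the late receive may be completed either before or after the token is given.
\item[(b)] Each control message can be completed without a token. If $b_Z\ge1$ and the mechanism is greedy, no control message is blocked or causes a transfer.
\end{enumerate}
\end{lemma}
\begin{proof}
All vertices other than late receives lie on one directed path, in script order. Suppose a data message is waiting. Then all earlier steps and the current $\go$ are complete, all later sends are red, and no vertex of a later step is green. In its own process, the receive of the waiting message is preceded by a vertex of a later step, so it is not ready. A late receive follows the first step of its race and precedes the end of the third, and it is incomparable with the vertices of the second. This gives (a).

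When a control message is sent, its receive is ready, or becomes ready once a late receive is completed. So rule 2 can be used. Only control messages can hold tokens of $Z$, and each is complete before the next is sent. If $b_Z\ge1$, condition (G1) therefore applies to each of them.
\end{proof}

When we prove that a script is block free, we will have $b_Z\ge1$. When we exhibit a particular colouring sequence, we complete all control messages without tokens. In both cases the control messages can be ignored, and we do so from now on.

Fix two workers $X$ and $Y$. A data message between them, in either direction, is a \textbf{cell}. A cell has \textbf{value} $0$ if it holds a token of $X$, and value $1$ if it holds a token of $Y$. Let $F$ be a nonempty 3CNF formula, and let $s$ be twice the number of occurrences of literals in $F$. We say that $X$ and $Y$ are \textbf{loaded} if neither has a free token and exactly $2s$ cells are in transit, $s$ of each value. Other messages may be in transit as well.

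\begin{lemma}[The Evaluation Lemma]\label{lem:eval}
Fix a greedy mechanism. Given $F$ and the numbers of cells in the channels $(X,Y)$ and $(Y,X)$, one can construct in polynomial time a sequence $E(F)$ of steps that sends and receives only cells, in FIFO order. If $X$ and $Y$ are loaded when it starts, then:
\begin{enumerate}
\item[(a)] no cell is blocked and no transfer occurs;
\item[(b)] at the end $X$ and $Y$ are loaded, and channel $(X,Y)$ contains exactly two cells, called the \textbf{results};
\item[(c)] if $F$ is unsatisfiable, both results always have value $0$;
\item[(d)] if $F$ is satisfiable, the races can be resolved so that both results have value $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use three widgets. Each starts with $X$ and $Y$ loaded, receives one or two cells, and sends equally many. Each new cell finds a free token at $X$ or $Y$. By (G1), this gives (a) and leaves $X$ and $Y$ loaded.

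\emph{The move widget} receives the first cell of either channel and then sends a cell on either channel. Only one token is free at $X$ and $Y$ together, so the new cell has the value of the old one. Thus a value can be moved from the head of either channel to the tail of either channel. With $O(s)$ moves we can arrange that $(X,Y)$ contains just two chosen values, in a chosen order. To do so, move everything to $(Y,X)$, and rotate that channel to extract each of the two.

\emph{The gate widget} receives two cells from $(X,Y)$ and then sends two cells on $(X,Y)$. Let $\pi$ be the value that (G2) gives a cell on this channel when $X$ and $Y$ have one free token each. If the old values $\alpha$ and $\beta$ are equal, both new cells have that value. Otherwise the new values are $\pi$ and $1-\pi$, in this order. Hence one of the new cells has value $\alpha\wedge\beta$ and the other has value $\alpha\vee\beta$, and $\pi$ tells us which is which.

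\emph{The guess widget} is applied when $(X,Y)$ contains a cell $c$ of value $1-\pi$ followed by a cell $c'$ of value $\pi$. It begins with a race in which $Y$ receives $c$, the receive of $c'$ is late, and $X$ sends a cell $d$. After the race $X$ sends a cell $d'$. If $d$ is served before $c'$ is complete, only the token of $c$ is free, so $d$ gets value $1-\pi$. Otherwise each end has one free token, so $d$ gets value $\pi$. In both cases $d'$ takes the remaining token. Thus $d$ and $d'$ have complementary values, and by Lemma~\ref{lem:script} both outcomes are possible.

None of the widgets duplicates a value, so we rewrite $F$ in a standard way to use each literal at most once. Introduce a variable $z_o$ for each occurrence $o$ of a literal, and put
\[
\Phi=\bigwedge_{\text{clauses }C}\Bigl(\bigvee_{o\in C}z_o\Bigr)\ \wedge\
\bigwedge_{x}\Bigl(\bigwedge_{o\text{ of }x}\bar z_o\ \vee\bigwedge_{o\text{ of }\bar x}\bar z_o\Bigr),
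\]
where $x$ ranges over the variables that occur with both signs. This formula says that the occurrences with $z_o=1$ meet every clause and include no two opposite literals. So $\Phi$ is satisfiable if and only if $F$ is. Each of $z_o$ and $\bar z_o$ appears in $\Phi$ at most once.

The sequence $E(F)$ has four parts, with moves inserted to fetch the operands of each widget.
\begin{enumerate}
\item Sort the $2s$ values by a bubble sort network of gate widgets. We then know which $s$ cells have value $0$ and which have value $1$.
\item Pair each $0$ with a $1$ and apply the guess widget to each pair. This produces an arbitrary assignment, together with its complement, to the $s$ variables of two disjoint copies of $\Phi$.
\item Evaluate both copies, using one gate widget for each binary connective. The unwanted output of each gate is kept but never used as an operand.
\item Place the values of the two copies in $(X,Y)$ and all other values in $(Y,X)$.
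\end{enumerate}
This takes $O(s^3)$ steps, and (b), (c) and (d) follow.
\end{proof}

\section{Buffer Allocation in Systems without a Choice of Pool}\label{sec:easy}

We first identify the cases in which fixing the number of processes removes the hardness.

\begin{theorem}\label{thm:easy}
For every fixed $n$, BSP, BAP and NBAP are in $\Pc$ for the receive side, send side and per channel schemes. The problems $\BSP$, $\BAP$ and $\NBAP$ are in $\Pc$ for $n\le2$, and in $\coNP$ for every fixed $n$.
\end{theorem}
\begin{proof}
A pool with at least $m$ tokens has a free token whenever a message is waiting. So we may assume that no pool has more than $m$ tokens. This leaves at most $(m+1)^{n^2}$ assignments.

The green vertices of each process form a prefix. Call a message \emph{current} if one of its ends is the first non-green vertex of a process. At most $n$ messages are current. Any other message is entirely red, is complete, or has a green send and a yellow receive. In the last case its receive has never been ready, so it holds a token. The colours and the set of token holders are therefore determined by the $n$ prefix lengths and by a constant number of bits for each current message. For fixed $n$ there are $O(m^n)$ possibilities.

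In the first three schemes this information determines the configuration. In the mixed scheme with two processes it determines which rules apply, since a message can be served exactly when fewer than $|B|$ tokens are in use. In all these cases a graph search decides safety and block freedom for each assignment in polynomial time.

Finally, a colouring sequence has at most $4m$ moves. A deadlocking sequence certifies a negative instance of $\BSP$. For $\BAP$ or $\NBAP$, a certificate lists one deadlocking or blocking sequence for each of the polynomially many assignments of size at most $K$.
\end{proof}

\begin{remark}
Suppose tokens could be exchanged freely in both directions. A waiting message could then be served exactly when it and the token holders can be distributed among their ends within $B$. This is a bipartite matching condition on the set of token holders, so the same search would solve all three problems for every fixed $n$. The hardness below comes from placements that persist.
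\end{remark}

\section{Buffer Allocation in Mixed Systems with Three Processes}

In this section the processes are the controller $Z$ and the workers $X$ and $Y$. Let $B^*$ be the assignment that gives $s$ tokens to each of them.

\subsection{The Three Decision Problems}

A single reduction covers all three problems, because it separates graphs that never block from graphs that can deadlock.

\begin{theorem}\label{thm:three}
Fix a greedy mechanism. From a 3CNF formula $F$ one can construct in polynomial time a FIFO communication graph $G(F)$ with three processes such that:
\begin{enumerate}
\item[(a)] if $F$ is unsatisfiable, $G(F)$ is block free under $B^*$;
\item[(b)] if $F$ is satisfiable, $G(F)$ is unsafe under every assignment of size at most $3s$.
\end{enumerate}
\end{theorem}
\begin{proof}
The graph is a concatenation of four epochs. Three of them force the assignment to be $B^*$, and the fourth evaluates $F$.

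For $(P,Q)\in\{(Z,X),(Z,Y),(X,Y)\}$, let $R$ be the third process. The \textbf{triangle epoch} for $(P,Q)$ is built from
\[
\begin{array}{ll}
P: & !u_1\ \cdots\ !u_{2s}\ \ !v\\
R: & ?v\ \ !v'\\
Q: & ?v'\ \ ?u_1\ \cdots\ ?u_{2s}.
\end{array}
\]
We append a message $\done$ from $Q$ to $Z$. If $P=X$, we also prepend a message $\go$ from $Z$ to $X$.

\begin{property}\label{prop:tri}
The triangle epoch is block free under $B^*$. It is unsafe whenever $b_P+b_Q<2s$.
\end{property}
\begin{proof}
Under $B^*$, the messages $u_i$ share the $2s$ tokens of $P$ and $Q$, and no other message is in transit while they are sent. Each of $v$ and $v'$ finds the pool of $R$ unused. Each of $\go$ and $\done$ finds all tokens free.

No receive $?u_i$ is ready until $v'$ is complete, and by then all sends $!u_i$ are green. So a sequence that completes the epoch must place tokens of $P$ or $Q$ on all $2s$ messages $u_i$ at once.
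\end{proof}

The \textbf{main epoch} begins with a script. In it $X$ sends $2s$ cells to $Y$, the steps $E(F)$ are performed, and $Y$ receives the two results. Next comes the \textbf{ring widget}:
\[
\begin{array}{ll}
Z: & !\go\ \ !w_1\ \cdots\ !w_{s+1}\ \ ?x\ \ ?\done\\
X: & ?\go\ \ !x\ \ ?w_1\ \cdots\ ?w_{s+1}\ \ !\done .
\end{array}
\]
Finally, in further steps, $X$ receives the remaining cells. The ring widget is framed like a step, and all its messages are complete when it ends. So Lemma~\ref{lem:script} applies unchanged to the steps before and after it.

\begin{property}\label{prop:main}
Under $B^*$, the main epoch is block free if $F$ is unsatisfiable, and unsafe if $F$ is satisfiable.
\end{property}
\begin{proof}
By (G1), the first $2s$ cells are all served, and they take all the tokens of $X$ and $Y$. Hence $X$ and $Y$ are loaded and Lemma~\ref{lem:eval} applies. When the ring widget starts, $Z$ has $s$ free tokens and $X$ has one for each result of value $0$. Every message then in transit goes from $Y$ to $X$.

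Suppose $F$ is unsatisfiable. Then $Z$ and $X$ have $s+2$ free tokens between them, and every message of the widget can use any of these. The message $\go$ is complete before $x$ is sent, and all the $w_i$ are complete before $\done$ is sent. So at most $s+2$ messages of the widget are in progress at once, and none is blocked. The final steps send only control messages.

Suppose $F$ is satisfiable. Let both results have value $1$, so that $X$ has no free token. Complete $\go$, let $w_1,\dots,w_s$ take the tokens of $Z$, and colour $!w_{s+1}$ and $!x$ yellow. Neither of these two messages has a ready receive or a free token at either end. Every message holding a token is addressed to $X$, so no transfer is possible. The configuration is deadlocked.
\end{proof}

Part (a) follows from the two properties and Lemma~\ref{lem:epoch}. For (b), suppose $G(F)$ is safe under $B$ and $|B|\le3s$. By Property~\ref{prop:tri}, each of the three sums $b_P+b_Q$ is at least $2s$. They add up to $2|B|\le6s$, so each equals $2s$ and $B=B^*$. This contradicts Property~\ref{prop:main}.
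\end{proof}

\begin{corollary}\label{cor:three}
For every fixed $n\ge3$, the problems $\BSP$, $\BAP$ and $\NBAP$ are $\coNP$-complete, even on FIFO graphs. The corresponding problems are $\coNP$-hard for every greedy mechanism. BSP remains hard when all pools have the same size.
\end{corollary}
\begin{proof}
Add $n-3$ idle processes to $G(F)$; their tokens are never used. For BSP give every process $s$ tokens, and for BAP and NBAP take $K=3s$. By Theorem~\ref{thm:three} and Lemma~\ref{lem:progress}, each instance is positive exactly when $F$ is unsatisfiable. Membership in $\coNP$ is part of Theorem~\ref{thm:easy}.
\end{proof}

\subsection{Approximating the Buffer Allocation Problem}

For fixed $n$, a factor of $m$ is easy to achieve. The search of Theorem~\ref{thm:easy} decides whether the graph is safe with no tokens. If it is not, then $\OPT\ge1$, and we give each process one token for each message that it sends. This is nearly the best possible, because further epochs can turn surplus tokens into a cause of deadlock.

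\begin{theorem}\label{thm:bap}
Let $0<\epsilon<1$. Unless $\Pc=\NP$, no polynomial time algorithm approximates $\BAP$ within a factor of $m^{1-\epsilon}$, even on FIFO graphs with three processes.
\end{theorem}
\begin{proof}
Let $L$ be a positive integer, chosen below. For the same three choices of $P$, $Q$ and $R$ as before, the \textbf{surplus epoch} is built from
\[
\begin{array}{ll}
P: & !u_1\ \cdots\ !u_{2s+1}\ \ !w_1\ \cdots\ !w_L\ \ ?x\\
R: & !x\ \ !v\ \ ?w_1\ \cdots\ ?w_L\\
Q: & ?v\ \ ?u_1\ \cdots\ ?u_{2s+1}.
\end{array}
\]
We prepend a message $\go$ from $Z$ to each worker, and append a message $\done$ from each worker to $Z$. Under $B^*$ the messages $u_i$ hold $P$ back. With more tokens, $P$ can run ahead and steal the tokens that $x$ needs.

\begin{property}\label{prop:cap}
The surplus epoch is safe under $B^*$. It is unsafe whenever $b_P+b_Q>2s$ and $|B|\le L$.
\end{property}
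\begin{proof}
Consider a deadlocked configuration under $B^*$. By Lemma~\ref{lem:progress}, both $\go$ messages are complete. Suppose $!x$ is not green. Then $v$ has not been sent, so no $?u_i$ is ready. At most $2s$ of the $u_i$ can hold tokens, so $!u_{2s+1}$ is not green. Hence no $w_i$ and no $\done$ has been sent, and no message other than $x$ can hold a token of $R$. One of rules 1, 3 and 4 then applies to $x$, a contradiction.

So $!x$ is green. List the remaining messages as $v,u_1,\dots,u_{2s+1},w_1,\dots,w_L,x$, followed by the $\done$ messages in the order in which $Z$ receives them. The first incomplete message in this list has both ends ready, which contradicts Lemma~\ref{lem:progress}.

Now let $b_P+b_Q>2s$ and $|B|\le L$. Complete the $\go$ messages and give tokens to all the $u_i$. Send $w_1,w_2,\dots$ with tokens for as long as the mechanism supplies them. Since $|B|\le L$, some $w_j$ cannot be served, and then neither $P$ nor $R$ has a free token. Colour $!x$ yellow. No message sent by $R$ holds a token, so (L3) cannot serve $x$. Neither $?x$ nor $?w_j$ is ready, and $Q$ cannot proceed without $v$. The configuration is deadlocked.
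\end{proof}

Append the three surplus epochs to $G(F)$. If $F$ is unsatisfiable, the resulting graph is safe under $B^*$, so $\OPT\le3s$. By Properties~\ref{prop:tri} and~\ref{prop:cap}, no assignment of size at most $L$ other than $B^*$ can be safe. If $F$ is satisfiable, $B^*$ is unsafe too, so $\OPT>L$.

The graph has $m=m_0+3L$ messages, where $m_0$ is polynomial in the size of $F$ and independent of $L$. Take $L=m_0+(12s)^{\lceil1/\epsilon\rceil}$. Then $m\le4L$, and
\[
3s\cdot m^{1-\epsilon}\le12s\,L^{1-\epsilon}\le L .
\]
An $m^{1-\epsilon}$-approximation therefore has size at most $L$ exactly when $F$ is unsatisfiable.
\end{proof}

\section{Nonblocking Buffer Allocation in Mixed Systems with $n$ Processes}

The nonblocking problem behaves differently. For fixed $n$ it can be approximated within a constant factor, and we determine the best factor up to an additive constant.

\subsection{Equal Pools}

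Call a set of vertices \textbf{closed} if it contains the ancestors of each of its members. Let $W$ be the maximum, over closed sets, of the number of sends minus the number of receives. A closed set of maximum weight in a graph with integer vertex weights can be found by one minimum cut computation~\cite{Picard}. So $W$ is computable in polynomial time, even when $n$ is not fixed.

\begin{theorem}\label{thm:equal}
Under any greedy mechanism, $G$ is block free if every process has $\lceil W/2\rceil$ tokens. This assignment has size at most $\frac n2(\OPT+1)$, where $\OPT$ is the least size of a block free assignment.
\end{theorem}
\begin{proof}
If a waiting message cannot be served, the pools at both of its ends are exhausted. So at least $W$ other messages hold tokens. The non-red sends and the green receives form a closed set. This set contains the sends, but not the receives, of at least $W+1$ messages, which is impossible.

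It remains to show that $\OPT\ge W$. Take any block free assignment and a closed set that attains $W$. Colour this set green in a topological order, giving each message a token when it is sent. At the end $W$ tokens are in use.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:nbap}
Fix $n\ge8$. Unless $\Pc=\NP$, no polynomial time algorithm for $\NBAP$ on FIFO graphs with $n$ processes always finds a block free assignment of size at most $\frac{n-5}2(\OPT+1)$.
\end{theorem}

In this proof the assignment can no longer be forced. Instead, a worker exhausts its own pool, whatever its size up to a bound, by sending many messages. This lets us apply Lemma~\ref{lem:eval} to pools of unknown size. The remaining difficulty is (L3), which can reclaim a worker's tokens from messages that it sent. We therefore fill the pool of the worker that is to be blocked with \emph{incoming} messages.

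\begin{proof}
Given $F$, put
\[
M=n-3,\qquad h=\lfloor M/2\rfloor,\qquad a=M^2s,\qquad A=a+2s .
\]
The number $a$ is even because $s$ is. There are $M+2$ workers. The graph has one epoch for each ordering $(Q,X,Y,U_1,\dots,U_{M-1})$ of the workers, so the number of epochs is a constant. The epoch is the following script, in which the messages of each channel are received in FIFO order.
\begin{enumerate}
\item $Q$ sends $2A$ messages to $X$, and then $X$ receives them.
\item $X$ sends $s$ cells to $Y$, and $Y$ sends $s$ cells to $X$.
\item $X$ sends $a/2$ \textbf{flood} messages to each of $Q,U_1,\dots,U_{M-1}$, in this order. Then $Y$ does the same.
\item The steps $E(F)$ are performed. Then all messages in transit are received, except the two results.
\item For $i=h,h-1,\dots,1$:
\begin{enumerate}
\item $U_i$ sends $a$ flood messages to each of the $M-h+i$ workers outside $\{Q,U_i,\dots,U_h\}$;
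\item $U_i$ sends $a$ messages, called \textbf{plugs}, to $Q$;
\item the flood messages of $U_i$ are received.
\end{enumerate}
\item $X$ sends $a$ flood messages to each of the $M-h$ workers outside $\{Q,X,U_1,\dots,U_h\}$.
\item $Y$ receives the two results.
\item $Q$ sends one message, the \textbf{probe}, to $X$.
\item All remaining messages are received.
\end{enumerate}
Phase 7 respects FIFO order, because the results precede the flood messages in channel $(X,Y)$. The graph has polynomial size.

We will use the following consequence of (L1). If a worker $P$ sends at least $b_P$ data messages in a row, then it has no free token afterwards.

\begin{property}\label{prop:flood}
Suppose that every worker other than $Q$ has at least $A$ tokens, that $b_Q+b_X\ge2A$, and that $b_X,b_Y\le Ma/2$. Then no data message in phases 1 to 7 is blocked. Moreover, $X$ and $Y$ are loaded at the start of phase 4, and the results keep their tokens until phase 7.
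\end{property}
\begin{proof}
Phase 1 is served by the pools of $Q$ and $X$. In phase 2 each cell takes a token of its sender, which gives $s$ cells of each value. In phase 3 the messages to $Q$ also take tokens of their senders, since $s+a/2\le A$. Each $U_j$ is an end of only $a$ messages, so a message to $U_j$ can always use a token of $U_j$. Hence no transfer occurs. Each of $X$ and $Y$ sends $Ma/2$ flood messages and so exhausts its pool. Thus they are loaded, and Lemma~\ref{lem:eval} covers phase 4.

Consider the receiver of a flood message in phase 5 or 6. It is not $Q$, and it has sent no plug. So it is an end of at most $a+2\le A$ messages in transit, namely $a$ flood messages and possibly the two results. Consequently it has a free token whenever one of those flood messages is waiting or holds a token of its sender. In particular, flood messages are served without transfers.

Now consider a waiting plug of $U_i$, and suppose that $U_i$ has no free token. Its tokens are held by its own flood messages and by fewer than $a$ plugs. Since $b_{U_i}\ge A$, some flood message holds one, and we have just seen that its receiver has a free token. So the plug is served by (L2) or (L3). These are the only transfers, and they affect only messages sent by $U_i$. The results therefore keep their tokens.
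\end{proof}

\begin{property}\label{prop:yes}
If $F$ is unsatisfiable, then $\OPT\le(M+2)A+1$.
\end{property}
\begin{proof}
Give $A$ tokens to each worker and one to $Z$. Since $A\le2a\le Ma/2$, Property~\ref{prop:flood} applies to every epoch. Both results have value $0$, so phase 7 frees two tokens of $X$ and the probe is served. Phase 9 sends no data messages. By Lemmas~\ref{lem:epoch} and~\ref{lem:script}, the graph is block free.
\end{proof}

\begin{property}\label{prop:no}
If $F$ is satisfiable, then $\OPT>M^2a/2$.
\end{property}
\begin{proof}
Suppose the graph is block free under $B$, and $|B|\le M^2a/2$. Consider an epoch whose ordering satisfies
\[
b_Q\le b_X\le b_Y\le b_{U_1}\le\dots\le b_{U_{M-1}} .
\]
All $2A$ messages of phase 1 hold tokens at once, so $b_Q+b_X\ge2A$. Hence every worker other than $Q$ has at least $A$ tokens. Counting the workers at or after a given place in the ordering gives
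\begin{align}
b_X\le b_Y&\le |B|/M\le Ma/2\le(M-h)a,\label{eq:xy}\\
b_Q&\le |B|/(M+2)\le ha,\label{eq:q}\\
b_{U_i}&\le |B|/(M-i)\le(M-h+i)a\qquad(1\le i\le h).\label{eq:u}
\end{align}
For \eqref{eq:q} we used $(M+2)h\ge(M+2)(M-1)/2\ge M^2/2$. For \eqref{eq:u} we used
\[
(M-i)(M-h+i)=M(M-h)+i(h-i)\ge M^2/2 .
\]

Property~\ref{prop:flood} applies. By Lemma~\ref{lem:eval} we can let both results have value $1$, so that they hold tokens of $Y$.

By \eqref{eq:u}, phase 5(a) leaves $U_i$ without a free token. This remains true throughout phase 5(b), because a token freed by (L3) is reused at once. So each plug takes a token of $Q$ as long as $Q$ has a free one. There are $ha$ plugs, and none is received before phase 9. By \eqref{eq:q}, all tokens of $Q$ are held by plugs at the end of phase 5.

By \eqref{eq:xy}, phase 6 leaves $X$ without a free token, and phase 7 frees only tokens of $Y$. When the probe is sent, neither $Q$ nor $X$ has a free token, and no other message sent by $Q$ is in transit. The probe is blocked, a contradiction.
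\end{proof}

Suppose an algorithm as in the theorem exists. If $F$ is unsatisfiable, then by Property~\ref{prop:yes} its output has size at most
\[
\frac{M-2}{2}\bigl((M+2)(a+2s)+2\bigr)
\ \le\ \frac{M^2a-4a+2M^2s+2M}{2}\ \le\ \frac{M^2a}{2},
\]
where the last inequality uses $a=M^2s$. If $F$ is satisfiable, then by Property~\ref{prop:no} its output is larger than $M^2a/2$. The algorithm would therefore decide 3SAT.
\end{proof}

Since $n$ can be any constant, we obtain the following for the unrestricted problem of~\cite{BPW}.

\begin{corollary}
Unless $\Pc=\NP$, the problem $\NBAP$ has no polynomial time constant factor approximation when the number of processes is part of the input.
\end{corollary}

\section{Conclusion}

The hardness results of~\cite{BPW} for receive side, send side and per channel buffers need an unbounded number of processes, unless $\Pc=\NP$. For mixed buffers three processes suffice, and two do not. The table gives the complexity for fixed $n$, with the lazy mechanism in the mixed columns. Its last column assumes $\Pc\ne\NP$, and the factor for NBAP multiplies $\OPT+1$.

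\begin{center}
\small
\begin{tabular}{|l||c|c|c|c|}\hline
 & Receive, Send & Mixed & Mixed & Best approximation\\
Problem & or Channel & $n\le2$ & $n\ge3$ & factor, mixed\\\hline\hline
\textbf{BAP} & $\Pc$ & $\Pc$ & $\coNP$-complete & between $m^{1-\epsilon}$ and $m$ \ ($n\ge3$)\\\hline
\textbf{BSP} & $\Pc$ & $\Pc$ & $\coNP$-complete & not applicable\\\hline
\textbf{NBAP} & $\Pc$ & $\Pc$ & $\coNP$-complete & between $(n-5)/2$ and $n/2$ \ ($n\ge8$)\\\hline
\end{tabular}
\end{center}

We have not determined the exact factor for $\NBAP$ at each $n$, and our approximation lower bounds are proved only for the lazy mechanism. Corollary~\ref{cor:three} shows that the exact problems stay hard under every greedy mechanism. It does not cover mechanisms that inspect the communication graph and plan their placements in advance, and we leave their complexity for fixed $n$ open.

\end{document}
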